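# Speed versus Lipschitz stability of deterministic algorithms for fixed point problems of pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be an infinite-dimensional separable real Hilbert space, $L>1$, $0<\varepsilon\le 1/2$ and $N\ge 1800L/\varepsilon$. We consider all deterministic Borel algorithms that evaluate an $L$-Lipschitzian pseudocontraction of $H$ at $N$ points and reduce the residual to $\varepsilon$ times the initial distance from the fixed point set. The least possible worst-case Lipschitz constant of the output, as a function of the starting point, is shown to be $\exp\big(\Theta\big((L^2-1)/(N\varepsilon^2)\big)\big)$. Thus every such algorithm of optimal speed is exponentially sensitive to its starting point. We also find the exact best contraction factor for strongly monotone equations in this model, and we show that an Ishikawa step followed by a projection can be chaotic when the two problems have no common solution.

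**MSC:** 47H09; 47J25; 65J15; 68Q17

**Keywords:** pseudocontractions; Ishikawa iteration; oracle complexity; Lipschitz stability; variational inclusions

## 1 Introduction

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. A mapping $T:C\to C$ is an *$L$-Lipschitzian pseudocontraction* if

$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\qquad \|Tx-Ty\|\le L\|x-y\|,\qquad \forall x,y\in C. \tag{1.1}$$

In two classical cases, an explicit formula turns the equation $x=Tx$ into a nonexpansive fixed point problem.

(1) If $T$ is a strict pseudocontraction, then $(1-t)I+tT$ is nonexpansive for small $t>0$ (see [1]).

(2) If $F=I-T$ is $\varsigma$-strongly monotone and $L_1$-Lipschitzian, then $I-(\varsigma/L_1^2)F$ is a contraction with factor $(1-\varsigma^2/L_1^2)^{1/2}$ (see [2]).

Under (1.1) alone, simple averaging may fail to converge [3]. The standard substitute is the two-step operator of Ishikawa [4],

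$$\mathcal I_T=\nu I+(1-\nu)T\big((1-\zeta)I+\zeta T\big).$$

Yao, Agarwal and Liou combined it with a forward-backward step and obtained the following result. We state it with the bound on $\rho$ that their proof uses.

**Theorem 1.1** ([5]) *Let $T$ satisfy (1.1) with $L>1$. Let $A:C\to H$ be $\alpha$-inverse strongly monotone, $B$ maximal monotone with domain in $C$, $F:C\to H$ Lipschitzian and $\varsigma$-strongly monotone, and $f:C\to C$ a $\rho$-contraction with $\rho<\varsigma/2$. Suppose that $\{x_n\}\subset C$ satisfies*

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(\beta_nf(x_n)+(I-\beta_nF)\,\mathcal I_T\,(I+\lambda B)^{-1}(I-\lambda A)x_n\big), \tag{1.2}$$

*where $\{\alpha_n\}$ lies in a compact subset of $(0,1)$, $\beta_n\in[0,1]$, $\beta_n\to0$, $\sum\beta_n=\infty$, $0<\lambda<2\alpha$ and $0<1-\nu\le\zeta<1/(\sqrt{1+L^2}+1)$. If $\Gamma=\mathrm{Fix}(T)\cap(A+B)^{-1}(0)$ is nonempty, then $\{x_n\}$ converges strongly to a point of $\Gamma$.*

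The key fact behind this theorem is that $\mathcal I_T$ does not increase distances *to fixed points*. Unlike (1) and (2), it gives no such control of the distance between two runs. That control is needed when a solver is perturbed, differentiated, or composed with an operator having other fixed points. Can a better formula provide it, and at what cost?

Speed alone is well understood. Consider the task of reducing the residual to $\varepsilon$ times the initial distance from $\mathrm{Fix}(T)$. For nonexpansive $T$, Halpern's iteration needs $O(1/\varepsilon)$ evaluations [6], which is optimal [7], and its output is a nonexpansive function of the starting point. For Lipschitzian pseudocontractions of $H$, anchored extragradient methods need $O(L/\varepsilon)$ evaluations [8–10].

The closest results on instability concern particular methods or families. The extragradient map need not be nonexpansive [11], and contractivity of Runge–Kutta schemes is studied in [12, 13]. In convex minimization, Nesterov's method can amplify perturbations exponentially [14], and derivatives of heavy-ball iterates can diverge [15]. A polynomial trade-off between speed and statistical stability appears in [16].

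The purpose of this paper is to answer the question for all deterministic Borel algorithms in an infinite-dimensional separable space, with $C=H$. Let $K(N,\varepsilon,L)$ be the least worst-case Lipschitz constant of such an algorithm with $N$ evaluations and accuracy $\varepsilon$. Our main result, Theorem 3.4, states that

$$10^{-4}\,\frac{L^2-1}{N\varepsilon^2}\le\log K(N,\varepsilon,L)\le10^{5}\,\frac{L^2-1}{N\varepsilon^2} \tag{1.3}$$

for $L>1$, $0<\varepsilon\le1/2$ and $N\ge1800L/\varepsilon$. No linear-span or invariance condition is imposed. For fixed $L>1$, this has three consequences.

- An algorithm with $O(1/\varepsilon)$ evaluations has Lipschitz constant at least $e^{c/\varepsilon}$ for some $c>0$.
- A prescribed Lipschitz constant $K>1$ costs $\Theta(\varepsilon^{-2})$ evaluations.
- No fixed number of evaluations achieves $K=1$.

In the same model, we rule out nonexpansive reformulations that control the residual linearly (Corollary 3.5), and we prove that the contraction in (2) is exactly optimal (Theorem 3.6). Finally, Theorem 3.7 shows what the instability does to (1.2) when $\Gamma=\emptyset$.

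The lower bound reduces an algorithm to a polynomial, as in Nemirovsky's work on linear equations [17], but here each evaluation receives its own variable. The reduction uses random rotations as in [18] and local changes of a derivative in the spirit of Franks' lemma [19]. The upper bound uses recursive regularization [20, 21].

## 2 Notations and lemmas

Except in Theorem 3.7, $H$ is separable and infinite-dimensional. We regard $\mathbb C^n$ as a real Euclidean space and write $P_V$ for the orthogonal projection onto $V$. For real numbers $0<b\le1$ and $|c|<r$, put

$$\Omega=\{\tau\in\mathbb C:\operatorname{Re}\tau\le b,\ |\tau-c|\le r\}.$$

Let $\mathcal T_\Omega$ be the class of mappings $T:H\to H$ such that, for all $x,y\in H$,

$$\langle Tx-Ty,x-y\rangle\le b\|x-y\|^2,\qquad\|Tx-Ty-c(x-y)\|\le r\|x-y\|.$$

The choice $(b,c,r)=(1,0,L)$ gives the class $\mathcal T_L$ of $L$-Lipschitzian pseudocontractions. We use the following terminology.

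- $(D_1)$ An *algorithm with $N$ evaluations* consists of Borel maps $\phi_k:H^k\to H$, $1\le k\le N+1$. Given $T$ and $x$, it computes $y_k=\phi_k(x,Ty_1,\dots,Ty_{k-1})$ and returns $G_Tx=y_{N+1}$. Algorithms with fewer evaluations are included.
- $(D_2)$ It is *$\varepsilon$-accurate* on a class if $\|(I-T)G_Tx\|\le\varepsilon\operatorname{dist}(x,\mathrm{Fix}(T))$ for all $x$ and all $T$ in the class with $\mathrm{Fix}(T)\neq\emptyset$.
- $(D_3)$ It is *$K$-stable* on a class if $G_T$ is $K$-Lipschitzian for every $T$ in the class.
- $(D_4)$ A polynomial is *multi-affine* if it has degree at most one in each variable.

Thus $K(N,\varepsilon,L)$ is the infimum of those $K$ for which some algorithm with $N$ evaluations is $\varepsilon$-accurate and $K$-stable on $\mathcal T_L$.

On any real Hilbert space, let $\mathcal K_\kappa$ be the set of bounded linear operators $D$ with $\langle Dv,v\rangle\le(b-\kappa)\|v\|^2$ for all $v$ and $\|D-cI\|\le r-\kappa$. This set is convex and contains $0$ for small $\kappa>0$. Membership is preserved by orthogonal direct sums, and a perturbation of norm at most $\kappa/2$ takes $\mathcal K_\kappa$ into $\mathcal K_{\kappa/2}$. We call a $C^\infty$ map *interior* if its derivative lies everywhere in one $\mathcal K_\kappa$ with $\kappa>0$. Integration along segments shows that interior maps of $H$ belong to $\mathcal T_\Omega$.

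A *$\theta$-cutoff* is a smooth compactly supported function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and satisfies $|s\chi'(s)|\le\theta$. A slowly decreasing function of $\log s$ provides one for every $\theta>0$. By dilation, we can make either its support arbitrarily small or the interval on which it equals $1$ arbitrarily large.

**Lemma 2.1** *Let $S$ be an interior map of a finite-dimensional space $E$, let $Z\subset E$ be finite, and let $\eta>0$.*

(i) *There is an interior map $S^\flat$ with $\sup\|S^\flat-S\|\le\eta$ that is constantly equal to $Sz$ near each $z\in Z$.*

(ii) *For each $a\ge1$ there is a cutoff $\chi$, equal to $1$ on $[0,a]$, such that*

$$T_Uy=\chi(\|y\|)\,US^\flat(U^*y) \tag{2.1}$$

*is interior for every linear isometry $U:E\to H$.*

*Proof* For (i), take a $\theta$-cutoff $\chi_0$ and set

$$S^\flat y=Sy-\sum_{z\in Z}\chi_0(\|y-z\|)(Sy-Sz).$$

If its support is small, the summands are uniformly small and have disjoint supports. The derivative is then a convex combination of $S'(y)$ and $0$, up to an error of norm at most $\theta\operatorname{Lip}(S)$.

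For (ii), take a $\theta$-cutoff $\chi$ equal to $1$ on $[0,a]$. The derivative of $T_U$ is $\chi\,U(S^\flat)'U^*$, up to an error of norm at most $\theta(\|S^\flat0\|+\operatorname{Lip}(S^\flat))$. In both cases a small $\theta$ suffices. □

Fix an orthonormal sequence in $H$ and identify $\mathbb R^d$ with the span of its first $d$ terms. A *random isometry* of $E$ is a uniformly distributed linear isometry $U:E\to\mathbb R^d$. Its composition with a fixed linear isometry into $E$ is again a random isometry.

**Lemma 2.2** *Let $V$ be a subspace of $E$. For each $d$, let $Y\in H$ be a Borel function of $U|_V$. Then $\|P_{V^\perp}U^*Y\|/(1+\|Y\|)\to0$ in probability as $d\to\infty$.*

*Proof* Let $e\in V^\perp$ be a unit vector. Given $U|_V$, the vector $Ue$ is uniform on the unit sphere of a space of dimension $d-\dim V$. The conditional mean of $\langle Ue,Y\rangle^2$ is therefore at most $\|Y\|^2/(d-\dim V)$. Sum over an orthonormal basis of $V^\perp$. □

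**Lemma 2.3** *Let $\ell>0$ and let $Q$ be multi-affine on $\mathbb C^N$, with $|Q|\le K$ at the points $(\pm i\ell,\dots,\pm i\ell)$. Then $q(\lambda)=Q(\lambda,\dots,\lambda)$ satisfies*

$$|q(\lambda)|^2\le K^2\big(1+|\lambda|^2/\ell^2\big)^N, \tag{2.2}$$

$$|q(\lambda)-q(0)|^2\le\big(K^2-|q(0)|^2\big)\Big[\big(1+|\lambda|^2/\ell^2\big)^N-1\Big]. \tag{2.3}$$

*Proof* Write $Q=\sum_Jc_J\prod_{j\in J}\lambda_j$. Averaging $|Q|^2$ over the given points yields $\sum_J|c_J|^2\ell^{2|J|}\le K^2$. Apply the Cauchy–Schwarz inequality to $\sum_Jc_J\lambda^{|J|}$, with and without the term $J=\emptyset$. □

**Lemma 2.4** (cf. [6]) *Let $\Phi$ be a nonexpansive self-map of a normed space, with a fixed point $z^*$. If $z_n=\frac2{n+2}z_0+\frac n{n+2}\Phi z_{n-1}$ for $n\ge1$, then $\|z_n-\Phi z_n\|\le8\|z_0-z^*\|/(n+1)$.*

*Proof* Put $\Delta=\|z_0-z^*\|$, $d_0=0$ and $d_n=\|z_n-z_{n-1}\|$. Induction gives $\|z_n-z^*\|\le\Delta$, so $\|z_0-\Phi z_n\|\le2\Delta$. Subtracting consecutive steps gives $n(n+1)d_n\le(n-1)nd_{n-1}+4\Delta$, whence $d_n\le4\Delta/(n+1)$. Finally, $\|z_n-\Phi z_n\|\le4\Delta/(n+2)+d_n$. □

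## 3 Main results

We first construct an algorithm that attains the upper bound in (1.3). Throughout, $\ell=\sqrt{L^2-1}$.

**Algorithm 3.1** *Let $T\in\mathcal T_L$, $L>1$, $0<\varepsilon\le1/2$ and $N\ge1800L/\varepsilon$. Let $m$ be the least integer with $\mu:=2^{-m}(1+L)\le\varepsilon/4$. Put*

$$h=\frac{224}{N\varepsilon},\qquad\mu_s=2^{s-1}\mu,\qquad n_s=\Big\lceil\frac6{h\mu_s}\Big\rceil.$$

*Starting from $x_0=x$ and $R_0=I-T$, define, for $s=1,\dots,m$,*

$$\begin{cases}R_sz=R_{s-1}z+\mu_s(z-x_{s-1}),\\[2pt] x_s=\big(\tfrac34I+\tfrac14(I-hR_s)^2\big)^{n_s}x_{s-1},\end{cases} \tag{3.1}$$

*where powers denote composition. Return $x_m$.*

**Theorem 3.2** *Algorithm 3.1 uses at most $N$ evaluations. On $\mathcal T_L$ it is $\varepsilon$-accurate and $\exp\big(224^2\ell^2/(N\varepsilon^2)\big)$-stable.*

*Proof* We have $\mu>\varepsilon/8$, $\sum_s\mu_s<1+L$ and $h\le1/(4(1+L))$. Hence $n_s\le7/(h\mu_s)$, and the number of evaluations is $2\sum_sn_s\le28/(h\mu)<N$.

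*Accuracy.* For $s\ge1$, the operator $R_s$ is $\mu_s$-strongly monotone and $1/(2h)$-Lipschitzian. Let $p_s$ be its zero. For $z\in H$, put $w_1=R_sz$ and $w_2=R_s(z-hw_1)$. One inner step of (3.1) sends $z$ to $z^+=z-\frac h4(w_1+w_2)$. Since

$$\langle w_1,z-p_s\rangle\ge\mu_s\|z-p_s\|^2,\qquad\langle w_2,z-p_s\rangle\ge h\langle w_1,w_2\rangle,$$

we obtain

$$\|z^+-p_s\|^2\le\Big(1-\frac{h\mu_s}2\Big)\|z-p_s\|^2+\frac{h^2}{16}\big(\|w_1-w_2\|^2-4\langle w_1,w_2\rangle\big). \tag{3.2}$$

The last term is nonpositive because $\|w_1-w_2\|\le\|w_1\|/2$. As $e^{-3}<1/16$, it follows that $\|x_s-p_s\|\le\frac14\|x_{s-1}-p_s\|$.

Take $p_0\in\mathrm{Fix}(T)$ and put $\Delta=\|x-p_0\|$. Monotonicity of $R_{s-1}$ gives $\langle x_{s-1}-p_s,p_s-p_{s-1}\rangle\ge0$, and so

$$\|x_{s-1}-p_s\|^2+\|p_s-p_{s-1}\|^2\le\|x_{s-1}-p_{s-1}\|^2.$$

Consequently, $\|x_s-p_s\|\le4^{-s}\Delta$ and $\|p_m-x_{s-1}\|\le\frac434^{1-s}\Delta$. Using $R_mp_m=0$, we get

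$$\|R_0x_m\|\le(1+L)4^{-m}\Delta+\sum_{s=1}^m\mu_s\|p_m-x_{s-1}\|\le\mu\Delta+\tfrac83\mu\Delta\le\varepsilon\Delta.$$

*Stability.* Put $t=1-h\sum_{j\le s}\mu_j\ge3/4$. Then

$$(I-hR_s)z=tz-hR_0z+(1-t)a_s,$$

where $a_s$ is a convex combination of $x_0,\dots,x_{s-1}$ with fixed weights. For $v=z-z'$ and $w=R_0z-R_0z'$, condition (1.1) says that $\langle w,v\rangle\ge0$ and $\|w\|^2\le2\langle w,v\rangle+\ell^2\|v\|^2$. Since $h\le t$,

$$\|tv-hw\|\le\sqrt{t^2+h^2\ell^2}\,\|v\|\le(t+h^2\ell^2)\|v\|.$$

Compare two runs, and consider the largest distance so far between corresponding points. Each application of $I-hR_s$ multiplies it by at most $1+h^2\ell^2$, and convex combinations do not increase it. The Lipschitz constant is therefore at most $\exp(Nh^2\ell^2)$. □

The next theorem is the main step toward the lower bounds.

**Theorem 3.3** *Suppose that an algorithm with $N$ evaluations is $\varepsilon$-accurate and $K$-stable on $\mathcal T_\Omega$, where $0\le\varepsilon,K<\infty$. Then there is a multi-affine polynomial $P$ on $\mathbb C^N$ such that*

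$$P(1,\dots,1)=1,\qquad\max_{\Omega^N}|P|\le K,\qquad\max_{\tau\in\Omega}\big|(1-\tau)P(\tau,\dots,\tau)\big|\le\varepsilon. \tag{3.3}$$

*Proof* We extract a finite-dimensional model of a run on a nearly affine map. We then produce two nearby runs that follow this model, and whose difference is multiplied by a number of our choice at each new evaluation.

Fix points $\sigma_1,\dots,\sigma_n\in\operatorname{int}\Omega$ and weights $m_i\ge0$ with sum $1$. Fix also distinct points $\sigma_0',\dots,\sigma_N'\in\operatorname{int}\Omega$. Let $D$ be the diagonal operator with these entries on $W=\mathbb C^n\oplus\mathbb C^{N+1}$. Extend it by zero to $E_0=W\oplus\mathbb R^N$, and let $e_1,\dots,e_N$ be the standard basis of the last summand. Note that $I-D$ is invertible. For small $\gamma>0$, define vectors of $W$ by

$$u=\big((\sqrt{m_i})_i,\,0\big),\qquad x^*=\big(0,\,\gamma^{-1}(1,\dots,1)\big),\qquad t_0=x^*+u.$$

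The map $S_0z=x^*+D(z-x^*)$ is interior. All constants in $O(\gamma)$ below are independent of $\gamma$.

**Step 1. The model run.** Suppose that $t_0,\dots,t_{k-1}\in E_0$ have been chosen, where $k\le N+1$, and let $V_{k-1}$ be their span. For a random isometry $U$, put

$$Y_k(U)=\phi_k(Ut_0,\dots,Ut_{k-1}),\qquad X_k(U)=\big((U|_{V_{k-1}})^*Y_k(U),\ \|Y_k(U)\|\big).$$

Both depend only on $U|_{V_{k-1}}$. We regard $X_k$ as an element of the one-point compactification of $V_{k-1}\times[0,\infty)$. We choose $\omega_k$ in that compact space so that

$$\limsup_{d\to\infty}\Pr\{(X_1,\dots,X_k)\in\mathcal N\}>0\quad\text{for every open }\mathcal N\ni(\omega_1,\dots,\omega_k). \tag{3.4}$$

This is possible by induction. Otherwise each candidate for $\omega_k$ has a product neighborhood whose probability tends to zero. Finitely many of the last factors cover the compact space. Intersecting the corresponding first factors contradicts (3.4) for $k-1$, or total probability one if $k=1$.

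Call $k$ *far* if $\omega_k=\infty$. Otherwise write $\omega_k=(z_k,a_k)$. For $k\le N$, continue as follows.

- If $k$ is far, set $S_k=S_{k-1}$ and $t_k=0$.
- If $z_k=z_j$ for an earlier $j$, set $S_k=S_{k-1}$ and $t_k=t_j$.
- In the remaining case, call $k$ *new*. Take a smooth real function $\psi_k$ that vanishes at all earlier $z_j$, with $\psi_k(z_k)\ne0$ and $|\psi_k|,\|\psi_k'\|\le\gamma/N$. Set $S_k=S_{k-1}+\psi_ke_k$ and $t_k=S_kz_k$.

For small $\gamma$, the map $S=S_N$ is interior. It satisfies $\sup\|S-S_0\|\le\gamma$, and $Sz_k=t_k$ whenever $k\le N$ is not far.

For new $k$, the vector $t_k$ is the first one with a nonzero $e_k$-component. Thus, if $J$ consists of $0$ and the new indices, then $(t_j)_{j\in J}$ is a basis of $V=V_N$. For each $k\le N+1$ that is not far, write

$$z_k=\sum_{j\in J,\ j<k}h_{kj}t_j. \tag{3.5}$$

**Step 2. Realizing copies of the model.** Let $\hat S$ be an interior map of a finite-dimensional space $E$. Suppose that one or two linear isometries $\iota_i:V\to E$ satisfy

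$$\hat S(\iota_iz_k)=\iota_it_k\quad\text{whenever }k\le N\text{ is not far}. \tag{3.6}$$

Given $0<\eta<1$, apply Lemma 2.1(i) to $\hat S$ and these points $\iota_iz_k$. The resulting map $S^\flat$ is constant on the balls of radius $2\rho$ about them, for some $0<\rho\le\eta$. Choose $a\ge1$ larger than all the numbers $a_k+1$, and define $T_U$ by (2.1).

Let $\mathcal N$ be the neighborhood of $(\omega_1,\dots,\omega_{N+1})$ described by these conditions:

- if $k$ is not far, both components of $X_k$ are at distance less than $\rho$ from those of $\omega_k$;
- if $k$ is far, $\|Y_k\|$ exceeds $1/\eta$ and lies beyond the support of $\chi$.

For a random isometry $U$ of $E$, let $\mathcal B_i$ be the event $(X_k(U\iota_i))_k\in\mathcal N$. By Lemma 2.2, on $\mathcal B_i$ and outside an event of probability tending to zero,

$$\|U^*Y_k(U\iota_i)-\iota_iz_k\|<2\rho\quad\text{whenever }k\le N+1\text{ is not far}. \tag{3.7}$$

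In that case $T_UY_k(U\iota_i)=U\iota_it_k$ holds exactly for every $k\le N$, including the far indices. By induction, *the algorithm applied to $T_U$ from the starting point $U\iota_it_0$ computes precisely the points $Y_k(U\iota_i)$.*

**Step 3. Using accuracy.** Apply Step 2 with $\hat S=S$, the inclusion $V\subset E_0$, and $\eta=\gamma$. By (3.4), a suitable $U$ exists for some large $d$.

Brouwer's theorem, applied to $z\mapsto x^*+(I-D)^{-1}(S^\flat z-S_0z)$, gives a fixed point $z^*=x^*+O(\gamma)$ of $S^\flat$. We take $a>\|z^*\|$ in Step 2, so that $Uz^*\in\mathrm{Fix}(T_U)$. Since $\|u\|=1$, the output $y$ satisfies

$$\|y-T_Uy\|\le\varepsilon+O(\gamma).$$

If $N+1$ were far, the left side would exceed $1/\gamma$. So $N+1$ is not far when $\gamma$ is small. Applying $U^*$ and using (3.7), we obtain

$$\|(I-D)(z_{N+1}-x^*)\|\le\varepsilon+O(\gamma). \tag{3.8}$$

Define multi-affine polynomials in $\tau_1,\dots,\tau_N$ by

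$$w_0=1,\qquad w_k=\tau_k\sum_{j\in J,\ j<k}h_{kj}w_j\quad(k\text{ new}),\qquad P_\gamma=\sum_{j\in J}h_{N+1,j}w_j, \tag{3.9}$$

and put $p(\tau)=P_\gamma(\tau,\dots,\tau)$. For new $k$ we have $P_Wt_k=DP_Wz_k+(I-D)x^*$. Induction in (3.5) therefore gives

$$P_Wz_{N+1}=p(D)t_0+g(D)(I-D)x^*$$

for a polynomial $g$ of degree less than $N$. Equivalently,

$$P_Wz_{N+1}-x^*=p(D)u+s(D)x^*,\qquad s(\tau)=p(\tau)+(1-\tau)g(\tau)-1.$$

The two terms lie in different summands of $W$. Hence (3.8) gives $s(\sigma_j')=O(\gamma)$ for $0\le j\le N$. Since $\deg s\le N$, interpolation yields $s(1)=O(\gamma)$. We conclude that

$$p(1)=1+O(\gamma),\qquad\sum_im_i\big|(1-\sigma_i)p(\sigma_i)\big|^2\le\varepsilon^2+O(\gamma). \tag{3.10}$$

**Step 4. Using stability.** Keep $\gamma$ fixed and take arbitrary $\tau_1,\dots,\tau_N\in\operatorname{int}\Omega$. Let $w:V\to\mathbb C$ be the real linear map with $w(t_j)=w_j$ for $j\in J$. By (3.5) and (3.9),

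$$w(t_0)=1,\qquad w(t_k)=\tau_kw(z_k)\quad(k\text{ new}),\qquad w(z_{N+1})=P_\gamma(\tau_1,\dots,\tau_N).$$

For small $\delta>0$, put $\Lambda=(I-\delta^2w^*w)^{1/2}$ on $V$. Let $E=E_0\oplus\mathbb C^2$, and let $f_1,f_2$ be the standard complex basis of $\mathbb C^2$. The maps

$$\iota_iv=\big(\Lambda v,\ \delta w(v)f_i\big),\qquad i=1,2,$$

are linear isometries.

For new $k$, let $\chi_k(z,\xi)=\chi_0(\|(z-z_k,\xi)\|)$, where $\chi_0$ is a $\theta$-cutoff for which these functions have disjoint supports. Define

$$\hat S(z,\xi)=\Big(Sz+\sum_k\chi_k(z,\xi)\,(\Lambda t_k-S\Lambda z_k),\ \ \sum_k\chi_k(z,\xi)\,\tau_k\xi\Big).$$

Its derivative differs from $S'(z)\oplus\big(\sum_k\chi_k\tau_k\big)I$ by an operator of norm at most

$$\theta\max_k|\tau_k|+\sup|\chi_0'|\,\max_k\|\Lambda t_k-S\Lambda z_k\|.$$

The segments $[0,\tau_k]$ lie in $\operatorname{int}\Omega$, and $\Lambda\to I$ as $\delta\to0$. Choosing first $\theta$, then $\chi_0$, and then $\delta$, we make $\hat S$ interior and ensure that $\chi_k(\iota_iz_k)=1$. Then (3.6) holds.

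Apply Step 2 with an arbitrary $\eta$. We claim that $\limsup_d\Pr(\mathcal B_1\cap\mathcal B_2)>0$. By (3.4), $\Pr(\mathcal B_1)\ge\beta>0$ along a sequence of dimensions. Fix an integer $M\ge2/\beta$. In $E_0\oplus\mathbb C^M$, define $\iota_1,\dots,\iota_M$ by the same formula, and define $\mathcal B_1,\dots,\mathcal B_M$ using the same $\mathcal N$. Every pair of these events has the same joint distribution as the original pair. Bonferroni's inequality gives

$$1\ge M\beta-\binom M2\Pr(\mathcal B_1\cap\mathcal B_2),$$

which proves the claim.

Thus a single map $T_U$ realizes both copies. The two starting points are at distance $\sqrt2\,\delta$. By (3.7), the outputs are at distance at least $\sqrt2\,\delta\,|P_\gamma(\tau_1,\dots,\tau_N)|-4\eta$. Letting $\eta\to0$ with $\delta$ fixed, and then using continuity in the $\tau_k$, we obtain

$$\max_{\Omega^N}|P_\gamma|\le K. \tag{3.11}$$

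**Step 5. Passing to the limit.** Since $\Omega$ has interior points, the multi-affine polynomials satisfying (3.11) form a compact convex set. Let $\mathcal P$ be the subset on which $P(1,\dots,1)=1$. Letting $\gamma\to0$ in (3.10), we find $P\in\mathcal P$ with

$$\sum_im_i\big|(1-\sigma_i)P(\sigma_i,\dots,\sigma_i)\big|^2\le\varepsilon^2.$$

The left side is convex in $P$ and linear in the weights. By the minimax theorem, one $P\in\mathcal P$ satisfies the last inequality of (3.3) at all of $\sigma_1,\dots,\sigma_n$. These points were arbitrary. Compactness of $\mathcal P$ gives one polynomial that works on $\operatorname{int}\Omega$, and hence on $\Omega$. □

We can now prove the main result.

**Theorem 3.4** *Let $L>1$, $0<\varepsilon\le1/2$ and $N\ge1800L/\varepsilon$. Then*

$$10^{-4}\,\frac{L^2-1}{N\varepsilon^2}\le\log K(N,\varepsilon,L)\le10^5\,\frac{L^2-1}{N\varepsilon^2}.$$

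*Proof* The upper bound follows from Theorem 3.2. For the lower bound, take an $\varepsilon$-accurate, $K$-stable algorithm and the polynomial $P$ of Theorem 3.3. Put

$$Q(\lambda_1,\dots,\lambda_N)=P(1-\lambda_1,\dots,1-\lambda_N),\qquad q(\lambda)=Q(\lambda,\dots,\lambda).$$

On $\Omega'=\{\operatorname{Re}\lambda\ge0,\ |1-\lambda|\le L\}$ we have $|q(\lambda)|\le K$ and $|\lambda q(\lambda)|\le\varepsilon$. Also $q(0)=1$, so $K\ge1$. Since $\pm i\ell\in\Omega'$, Lemma 2.3 applies. Set

$$a=2\varepsilon\le1,\qquad X=\frac{\ell^2}{Na^2}.$$

We distinguish two cases.

**Case 1.** $X\ge16$. Put $\rho=aX/2$. Then $\rho\ge8a$, and our assumption on $N$ gives $\rho\le\ell$. The half-disc $\{\operatorname{Re}\lambda<a,\ |\lambda-a|<\rho\}$ contains $0$. Its diameter lies in $\Omega'\cap\{|\lambda|\ge a\}$, so $|q|\le1/2$ there. On its arc, $|\lambda|^2\le a^2+\rho^2$, and (2.2) gives

$$\log|q|\le\log K+\frac1{2X}+\frac X8.$$

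The harmonic measure of the arc at $0$ is $\omega=\frac4\pi\arctan\frac a\rho\le\frac8{\pi X}$. Since $\log|q|$ is subharmonic and vanishes at $0$,

$$0\le-(1-\omega)\log2+\omega\Big(\log K+\frac1{2X}+\frac X8\Big).$$

Therefore

$$\log K\ge\Big(\frac{\pi X}8-1\Big)\log2-\frac1{2X}-\frac X8\ge\frac X8-1\ge\frac X{16}.$$

**Case 2.** $X<16$. Put $t=\min\{1,\sqrt X\}$. The disc $|\lambda-a|\le a$ lies in $\Omega'$, and $|q(a)|/K\le1/2$. The Schwarz–Pick lemma applied to $q/K$ gives

$$|q(ta)|\le K\,\frac{(1-t)+1/2}{1+(1-t)/2}\le K-\frac t3.$$

On the other hand, (2.3) gives

$$|q(ta)-1|^2\le(K^2-1)(e^{t^2/X}-1)\le2(K^2-1).$$

Hence

$$\frac t3\le K-1+\sqrt{2(K^2-1)}\le(1+\sqrt2)\sqrt{K^2-1}.$$

It follows that $K^2\ge1+t^2/53$, and so $\log K\ge t^2/108\ge X/1728$.

In both cases, $\log K\ge X/1728=\ell^2/(6912N\varepsilon^2)$. □

An algorithm with fewer than $1800L/\varepsilon$ evaluations can be padded with unused ones. This gives the three consequences listed in the Introduction. The next result shows that adding memory and changing the norm do not remove the obstruction.

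**Corollary 3.5** *Let $L>1$, and give $\mathcal X=H^m$ any norm equivalent to the product norm. Fix bounded linear maps $\iota:H\to\mathcal X$ and $\pi:\mathcal X\to H$, an integer $k$ and a constant $M>0$. Suppose that Borel rules compute $\Phi_T:\mathcal X\to\mathcal X$ with at most $k$ evaluations of $T$, and that*

$$\iota(\mathrm{Fix}(T))\subset\mathrm{Fix}(\Phi_T),\qquad\|\pi z-T\pi z\|\le M\|z-\Phi_Tz\|$$

*for all $T\in\mathcal T_L$ and $z\in\mathcal X$. Then $\Phi_T$ fails to be nonexpansive for some $T\in\mathcal T_L$.*

*Proof* Suppose that every $\Phi_T$ is nonexpansive. Run $n$ steps of the iteration in Lemma 2.4 from $z_0=\iota x$, and return $\pi z_n$. This algorithm uses $O(n)$ evaluations and is $O(1/n)$-accurate and $\|\pi\|\|\iota\|$-stable. For large $n$, this contradicts Theorem 3.4. □

For strongly monotone operators, Theorem 3.3 yields an exact constant.

**Theorem 3.6** *Let $0<\varsigma<L$. Consider an algorithm with $N$ evaluations of an operator $F:H\to H$. Suppose that, for every $\varsigma$-strongly monotone $L$-Lipschitzian $F$, the map $G_F$ is $K$-Lipschitzian and fixes the zero of $F$. Then*

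$$K\ge(1-\varsigma^2/L^2)^{N/2}.$$

*This bound is attained by $G_F=(I-(\varsigma/L^2)F)^N$.*

*Proof* Fix $\kappa\in(\varsigma,L)$. The substitution $T=I-F/\kappa$ identifies the class with $\mathcal T_\Omega$ for $(b,c,r)=(1-\varsigma/\kappa,\,1,\,L/\kappa)$. The algorithm is $(KL/\kappa)$-accurate, so Theorem 3.3 provides a polynomial $P$. Define $Q$ by substituting $\tau_j=1-(\varsigma+\lambda_j)/\kappa$ in $P$. Then $|Q|\le K$ when every $\lambda_j=\pm i\sqrt{L^2-\varsigma^2}$, and $Q(-\varsigma,\dots,-\varsigma)=1$. By (2.2),

$$1\le K^2\Big(1+\frac{\varsigma^2}{L^2-\varsigma^2}\Big)^N,$$

which is the asserted bound. Attainment is the classical estimate (2) of the Introduction. □

By contrast, the computation (3.2), applied to $F$ with $h=1/(2L)$, reduces the squared distance *to the solution* by the factor $1-\varsigma/(4L)$ in two evaluations. So halving the error costs $O(L/\varsigma)$ evaluations, whereas halving the distance between arbitrary starting points costs order $(L/\varsigma)^2$.

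Finally, we return to (1.2). Suppose that $T$ is a nonexpansive self-map of a compact convex set. Then $\mathcal I_T$, followed by the projection onto a nonempty closed convex subset, is an averaged map. Its iterates converge whether or not that subset meets $\mathrm{Fix}(T)$. For pseudocontractions, the composition can reproduce any smooth dynamics close to the identity.

**Theorem 3.7** *Let $L>1$ and $\nu,\zeta\in(0,1)$. Let $H=\mathbb C^m\times\mathbb R$ and $M=\mathbb C^m\times\{0\}$.*

(i) *There is $\delta_0>0$ with the following property. If $\Phi:M\to M$ is smooth, and $\Phi-I$ and its derivative are bounded by $\delta_0$, then there is an $L$-Lipschitzian pseudocontraction $T$ of $H$ with bounded range such that $\mathrm{Fix}(T)\ne\emptyset$, $\mathrm{Fix}(T)\cap M=\emptyset$, and $P_M\mathcal I_T=\Phi$ on the closed unit ball of $M$.*

(ii) *For $m=2$, the restriction of $P_M\mathcal I_T$ to this ball can be a self-map of positive topological entropy.*

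(iii) *For $m=1$, there are a ball $C\subset\mathbb R^3$ and operators $T,A,B,F,f$ as in Theorem 1.1, with $\mathrm{Fix}(T)$ and $(A+B)^{-1}(0)$ nonempty but disjoint, for which (1.2) does not converge. This holds for all $\{\alpha_n\},\{\beta_n\}$ allowed there and every $x_0\in C$ with $0<\|P_Mx_0\|\le1$.*

*Proof* (i) Take $(b,c,r)=(1,0,L)$. Choose $\tau_1\in\operatorname{int}\Omega$ so close to $1+i\ell/2$ that $\sigma=1-\zeta+\zeta\tau_1$ has modulus greater than $1$. Then $\tau_2=1/\sigma$ also lies in $\operatorname{int}\Omega$. Let $\chi$ be a $\theta$-cutoff equal to $1$ on $[0,|\sigma|]$. Choose $a$ so large that

$$\chi_1(v,t)=\chi(\|(v,t)\|),\qquad\chi_2(v,t)=\chi(\|(v,t-\zeta a)\|)$$

have disjoint supports. With $\Psi=(\Phi-I)/(1-\nu)$, define

$$T(v,t)=\Big(\chi_1\tau_1v+\chi_2\big(\tau_2v+\Psi(\tau_2v)\big),\ a\Big).$$

Its derivative differs from $(\chi_1\tau_1+\chi_2\tau_2)I\oplus0$ by at most $\theta L+(1+\theta)\delta_0/(1-\nu)$. So $T$ is interior if $\theta$ and $\delta_0$ are small. Its range is bounded, so it has a fixed point by Brouwer's theorem. Every fixed point has last coordinate $a$ and thus lies outside $M$.

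For $\|v\|\le1$, we have

$$\big((1-\zeta)I+\zeta T\big)(v,0)=(\sigma v,\zeta a),\qquad T(\sigma v,\zeta a)=(v+\Psi(v),a).$$

Hence $P_M\mathcal I_T(v,0)=\Phi(v)$.

(ii) Take a smooth flow on $\mathbb R^4$ that is supported in the unit ball and has positive entropy, for example one containing a suspended horseshoe. Apply (i) to its time-$\delta$ map for small $\delta>0$.

(iii) For small $\delta>0$, apply (i) to a map that equals

$$\Phi(v)=e^{i\delta}\big(1+\delta(1-|v|^2)\big)v$$

on the closed unit disc. It maps the disc into itself, and its only fixed point there is $0$. Let $C$ be a closed ball about the origin containing this disc and the range of $T$. Take $A=0$, $F=I$, $f=0$, and let $B$ be the normal cone operator of $M\cap C$.

The resolvent of $B$ agrees with $P_M$ on $C$, and the iterates stay in $C$. The points $v_n=P_Mx_n$ stay in the disc and satisfy $v_{n+1}=c_nv_n$, where

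$$c_n=\alpha_n+(1-\alpha_n)(1-\beta_n)e^{i\delta}\big(1+\delta(1-|v_n|^2)\big).$$

Since $\operatorname{Re}c_n>0$, no $v_n$ vanishes. If $\{v_n\}$ converged, its limit would be fixed by $\Phi$ and hence would be $0$. But $(1+\delta)\cos\delta>1$, so we would then have $\operatorname{Re}c_n>1$ for all large $n$. This contradicts $v_n\to0$. □

**Remark 3.8** The lower bound in Theorem 3.4 uses only $C^\infty$ mappings. For an algorithm with smooth rules, it is therefore a worst-case lower bound on the derivative of the output. We give no lower bound on the size of the perturbations that are amplified. If only perturbations of one prescribed size matter, regularization can control them at a logarithmic extra cost (see [22] for convex and convex-concave problems). Our lower bounds do not cover randomized algorithms or spaces of a fixed finite dimension.

## References

1. Browder, FE, Petryshyn, WV: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. **20**, 197-228 (1967)
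2. Zarantonello, EH: Solving functional equations by contractive averaging. Technical Report 160, Mathematics Research Center, University of Wisconsin (1960)
3. Chidume, CE, Mutangadura, SA: An example on the Mann iteration method for Lipschitz pseudocontractions. Proc. Am. Math. Soc. **129**, 2359-2363 (2001)
4. Ishikawa, S: Fixed points by a new iteration method. Proc. Am. Math. Soc. **44**, 147-150 (1974)
5. Yao, Y, Agarwal, RP, Liou, YC: Iterative algorithms for quasi-variational inclusions and fixed point problems of pseudocontractions. Fixed Point Theory Appl. **2014**, Article ID 82 (2014)
6. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640-660 (2017)
7. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: ICML (2022)
8. Yoon, T, Ryu, EK: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: ICML (2021)
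9. Lee, S, Kim, D: Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In: NeurIPS (2021)
10. Chen, Z: A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905 (2026)
11. Gorbunov, E, Loizou, N, Gidel, G: Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In: AISTATS (2022)
12. Dahlquist, G, Jeltsch, R: Generalized disks of contractivity for explicit and implicit Runge-Kutta methods. Report TRITA-NA-7906, Royal Institute of Technology, Stockholm (1979)
13. Sanz-Serna, JM, Zygalakis, KC: Contractivity of Runge-Kutta methods for convex gradient systems. SIAM J. Numer. Anal. **58**, 2079-2092 (2020)
14. Attia, A, Koren, T: Algorithmic instabilities of accelerated gradient descent. In: NeurIPS (2021)
15. Bolte, J, Pauwels, E, Vaiter, S: Automatic differentiation of nonsmooth iterative algorithms. In: NeurIPS (2022)
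16. Chen, Y, Jin, C, Yu, B: Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619 (2018)
17. Nemirovsky, AS: Information-based complexity of linear operator equations. J. Complex. **8**, 153-175 (1992)
18. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. In: NeurIPS (2016)
19. Franks, J: Necessary conditions for stability of diffeomorphisms. Trans. Am. Math. Soc. **158**, 301-308 (1971)
20. Allen-Zhu, Z: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: NeurIPS (2018)
21. Chen, L, Luo, L: Near-optimal algorithms for making the gradient small in stochastic minimax optimization. J. Mach. Learn. Res. **25** (2024)
22. Zhang, L, Yang, J, Karbasi, A, He, N: Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. In: NeurIPS (2023)
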